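\documentclass[12pt]{article}
\usepackage[top=0.95in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{\bf Worst-case seasons for semi-L\'evy driven COGARCH processes with non-negative kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
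We ask how far the known stationarity condition for the COGARCH($p,q$) process with semi-L\'evy compound Poisson noise can be relaxed without using the seasonal pattern. The autoregressive matrix is assumed stable and the kernel non-negative. From the exponential majorants of the kernel we obtain an explicit bound on the mean jump rate, below which every seasonal pattern gives a strictly periodically stationary volatility. The main result is a converse. If the mean rate exceeds this bound by more than a factor $\log q+C$, with $C$ an absolute constant, then some periodic intensity with a long period, the same mean and the same jump distribution makes the volatility explode. Examples show that this factor is optimal up to an additive $O(\log\log q)$. For a finite mean and a finite variance of the volatility, the optimal factors valid for all $q$ are exactly $e$ and the root $3.591\ldots$ of $c\log c=c+1$. For completely monotone kernels all three factors equal one.\\

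\textit{AMS 2020 Subject Classification}: 60G10, 60G51, 60H25, 62M10, 41A17.\\

\textit{Keywords}: COGARCH process; semi-L\'evy process; periodic stationarity; moment conditions; Tur\'an--Nazarov inequality.
\end{abstract}

\section{Introduction}
The COGARCH(1,1) process of Kl\"uppelberg et al.\ \cite{KLM} carries the feedback mechanism of GARCH over to continuous time, and its stationarity region is known exactly. Brockwell et al.\ \cite{BCL} defined the process of order $(p,q)$ and gave sufficient conditions for stationarity and for moments in terms of a matrix norm. To model intraday seasonality, Mohammadi et al.\ \cite{MRM} (see also \cite{MRM0}) replaced the L\'evy noise by a compound Poisson process $(S_t)_{t\ge0}$ whose rate and jump distribution run periodically through $d$ seasons. The log price $G$, the volatility $V$ and the state $\Y$ then satisfy
\begin{align}\label{model}
dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\va'\Y_{t^-},\qquad d\Y_t=B\Y_{t^-}dt+\ve V_t\,d[S,S]_t .
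\end{align}
Let $B$ have distinct eigenvalues with largest real part $\eta<0$. Let $\bl$ be the mean jump rate and $F_1,\dots,F_d$ the jump distributions. Theorem 3.2 and Corollary 3.3 of \cite{MRM} give a strictly periodically stationary solution provided that
\begin{align}\label{old}
\bl\int_{\mathbb R}\log\big(1+\|P^{-1}\ve\va'P\|_r\,z^2\big)F_j(dz)<-\eta,\qquad j=1,\dots,d,
\end{align}
for some $r\in[1,\infty]$ and some $P$ that diagonalizes $B$.

Condition \eqref{old} does not involve the period, nor the way in which the intensity is spread over it. It therefore remains valid when the seasonal pattern is misspecified. An exact criterion cannot have this property. Such a criterion is the negativity of a top Lyapunov exponent, see Bougerol and Picard \cite{BP} and, for periodic GARCH, Bibi and Aknouche \cite{BA}. That exponent depends on the whole pattern and in general has no closed form. Already for deterministic renewal equations, periodic coefficients can raise or lower the growth rate \cite{CGL}. This leads to the question of how large a mean jump rate is safe for \emph{all} seasonal patterns.

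We answer it up to sharp factors when the kernel $h(t)=\va'e^{Bt}\ve$ is non-negative, which is the condition used in \cite{BCL,MRM} to keep $V$ non-negative. We define explicit indices $\rho_0,\rho_1,\rho_2$, each proportional to $\bl$, and prove the following.
\begin{center}
\begin{tabular}{lll}
\hline
Property & Holds for all patterns if & Fails for some pattern if\\
\hline
strict periodic stationarity & $\rho_0<1$ & $\rho_0>\log q+C$\\
the same with $EV_t$ bounded & $\rho_1<1$ & $\rho_1>e$\\
the same with $EV_t^2$ bounded & $\rho_2<1$ & $\rho_2>3.591\ldots$\\
\hline
\end{tabular}
\end{center}
The condition $\rho_0<1$ follows from \eqref{old}, and already for $q=2$ it can allow an arbitrarily larger rate. The last column is the main result. It limits every further improvement that uses only the mean rate and the mean jump distribution. The patterns that it provides have a long period and one common jump distribution. The constants $e$ and $3.591\ldots$ cannot be lowered uniformly in $q$, and $\log q+C$ cannot be replaced by $\log q-2\log\log q-1$. For $q\ge2$ we know of no earlier converse of this kind.

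Several tools are borrowed. Domination by a COGARCH(1,1) process is used for the norm of the state in \cite[Lemma 9.1]{BCL}; we apply it to the kernel. The expansion of $V$ over chains of jumps is the Volterra expansion of Giraitis et al.\ \cite{GKL} for ARCH($\infty$). Bounding such a sum from below by selected paths is common for pinning models \cite{Gi}. The difficulty in the present problem is that an intensity cannot force a jump to occur. A chain must be repaired whenever a planned jump is missing, and the kernel may be very small at the lags that the repair needs. From Nazarov's inequality \cite{Na} we deduce that a repair costs $O(q)$ on the logarithmic scale, whatever the eigenvalues of $B$. About $\log q$ expected jumps per planned jump therefore suffice.

Section 2 sets up the model and states two lemmas. Section 3 contains the sufficient condition, its converse and the consequences for the returns. Section 4 gives the examples that show sharpness, and Section 5 treats a numerical specification from \cite{MRM}. The proofs are collected in Section 6.

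\section{The process and its kernel}
Subsection 2.1 recalls the model of \cite{MRM} and defines stability and explosion. Subsection 2.2 expresses the volatility through the kernel.

\subsection{Semi-L\'evy driven COGARCH process}
\begin{definition}\textnormal{\textbf{(Driving process)}}\\
Let the intervals $A_1,\dots,A_d$, called seasons, partition $(0,\tau]$. Attach to $A_j$ a rate $\lambda_j\ge0$ and a distribution $F_j$ with finite second moment. Let $N$ be a Poisson process with jump times $\Upsilon_n$, whose intensity $\lambda(t)$ has period $\tau$ and equals $\lambda_j$ on $A_j$. Given $N$, let the $Z_n$ be independent, with distribution $F_j$ when $\Upsilon_n\in A_j$ modulo $\tau$. For $\delta\in\mathbb R$, the driving process is $S_t=\delta t+\sum_{n\le N(t)}Z_n$. With $\Lambda(t)=\int_0^t\lambda(u)du$, its mean rate and mean jump distribution are
\begin{align*}
\bl=\frac{\Lambda(\tau)}{\tau},\qquad F=\frac1{\Lambda(\tau)}\sum_{j=1}^d\lambda_j|A_j|F_j .
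\end{align*}
We write $\cS(\bl,F)$ for the class of all driving processes with given $\bl$ and $F$, the period and the number of seasons being arbitrary.
\end{definition}
We always assume that $\bl>0$ and that $F$ is not concentrated at $0$.

In \eqref{model}, $B$ is the $q\times q$ companion matrix with ones on the superdiagonal and last row $(-\beta_q,\dots,-\beta_1)$. Further, $\ve=(0,\dots,0,1)'$, $\alpha_0>0$, and $\va=(\alpha_1,\dots,\alpha_p,0,\dots,0)'$ with $\alpha_p\ne0$. The initial value $\Y_0$ is independent of $S$. The following assumption is in force throughout.
\begin{itemize}
\item[\textbf{(A)}] The largest real part $\eta$ of the eigenvalues of $B$ is negative, and $h(t)=\va'e^{Bt}\ve\ge0$ for all $t\ge0$.
\end{itemize}
Repeated eigenvalues are allowed. By \cite[Theorem 3.1]{MRM}, $\Y_t=J_{u,t}\Y_u+\K_{u,t}$ for $u\le t$, where $(J_{u,t},\K_{u,t})$ is determined by the jumps in $(u,t]$ and has the same law as $(J_{u+\tau,t+\tau},\K_{u+\tau,t+\tau})$.

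\begin{definition}\textnormal{\textbf{(Stability and explosion)}}\\
(i) The model is stable of order $0$ if, for each $t\in[0,\tau)$, the equation
\begin{align*}
\U^{(t)}\overset d=J_{t,t+\tau}\U^{(t)}+\K_{t,t+\tau},\qquad \U^{(t)}\text{ independent of }(J_{t,t+\tau},\K_{t,t+\tau}),
\end{align*}
has a unique solution in law, and $\Y_{t+m\tau}$ converges in distribution to it for every $\Y_0$ as $m\to\infty$. It is stable of order $s>0$ if moreover $\sup_tEV_t^s<\infty$ when $\Y_0\overset d=\U^{(0)}$.

(ii) The model is explosive of order $0$ if $V_t\to\infty$ in probability for every $\Y_0$ that makes $V$ non-negative. It is explosive of order $s>0$ if $EV_t^s\to\infty$ for every such $\Y_0$.
\end{definition}
Stability of order $0$ is the conclusion of \cite[Theorem 3.2]{MRM}. If it holds and $\Y_0\overset d=\U^{(0)}$, then $(\Y_{\tau+\cdot},S_{\tau+\cdot}-S_\tau)$ has the law of $(\Y,S)$, so $V$ is strictly periodically stationary. Formula \eqref{volt} below gives $V\ge\alpha_0$ when $\Y_0=0$, and hence also for the periodically stationary solution. Thus explosion excludes stability of the same order. Whenever order $s$ is discussed, we assume $\int|z|^{2s}F(dz)<\infty$.

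\subsection{Chains of jumps and exponential polynomials}
An exponential polynomial of order at most $q$ is a function $\sum_j\pi_j(t)e^{\zeta_jt}$, with distinct exponents $\zeta_j\in\mathbb C$ and non-zero polynomials $\pi_j$ such that $\sum_j(1+\deg\pi_j)\le q$. The kernel $h$ is such a function, and it is not zero because $\va\neq0$. Let $-\omega$ be the largest real part of its exponents, so that $\omega\ge-\eta>0$. Put
\begin{align*}
h_\theta(t)=e^{\theta t}h(t),\qquad \kappa(\theta)=\sup_{t\ge0}h_\theta(t).
\end{align*}
For $\theta<\omega$, the function $\kappa(\theta)e^{-\theta t}$ is the least exponential majorant of $h$ with decay rate $\theta$.

\begin{definition}\textnormal{\textbf{(Chains)}}\\
A chain is a sequence $\sigma=(t_1<\dots<t_k)$ of $k\ge1$ jump times. Its ends are $\sigma^-=t_1$ and $\sigma^+=t_k$, and the differences $t_i-t_{i-1}$ are its links. For an interval $I$, a jump time $u$ and $t>u$, put
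\begin{gather*}
w_\theta(\sigma)=\prod_{i=1}^k(\Delta S_{t_i})^2\prod_{i=2}^kh_\theta(t_i-t_{i-1})=e^{\theta(\sigma^+-\sigma^-)}w_0(\sigma),\\
Q_\theta(I)=1+\sum_{\sigma\subset I}w_\theta(\sigma),\qquad R(u,t)=\sum_{\sigma^-=u,\ \sigma^+<t}w_0(\sigma)h(t-\sigma^+).
\end{gather*}
\end{definition}
Variation of constants gives
\begin{align}\label{state}
\Y_t=e^{Bt}\Y_0+\sum_{\Upsilon_n\le t}e^{B(t-\Upsilon_n)}\ve Z_n^2V_{\Upsilon_n}.
\end{align}
With $f(t)=\alpha_0+\va'e^{Bt}\Y_0$, it follows by iteration that
\begin{align}\label{volt}
V_t=f(t)+\sum_{\Upsilon_n<t}h(t-\Upsilon_n)Z_n^2V_{\Upsilon_n}=f(t)+\sum_{\Upsilon_n<t}R(\Upsilon_n,t)f(\Upsilon_n).
\end{align}
Upper bounds on sums over chains therefore give stability.

\begin{lemma}\label{crit}
\begin{itemize}
\item[(a)] Suppose that for some $\eps>0$, almost surely, $R(u,t)\le e^{-\eps(t-u)+o(L)}$ uniformly in $u<t\le L$ as $L\to\infty$. Then the model is stable of order $0$.
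\item[(b)] Let $s>0$ and $0\le\theta'<\theta<\omega$. Suppose that $e^{-s\theta'|I|}EQ_\theta(I)^s$ is bounded over all bounded intervals $I\subset[0,\infty)$. Then the model is stable of order $s$.
\end{itemize}
\end{lemma}
The proof is in the Appendix, P1.

For lower bounds we must know that the kernel is rarely very small. The point of part (a) below is that the bound does not depend on the exponents. We write $\log^-x=\max\{0,-\log x\}$.

\begin{lemma}\label{logint}
\begin{itemize}
\item[(a)] There is an absolute constant $C_1$ with the following property. Let $g$ be an exponential polynomial of order at most $q$ whose exponents have negative real parts. If $|g|\le1$ on $[0,\infty)$ and $|g(1)|\ge1/2$, then
\begin{align*}
\int_1^\infty e^{-t}\log^-|g(t)|\,dt\le C_1q .
\end{align*}
\item[(b)] The kernel satisfies $\sup_{L\ge0}\int_L^{L+1}\log^-h_\omega(t)\,dt<\infty$.
\end{itemize}
\end{lemma}
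The proof is in the Appendix, P2.

\section{Periodic stationarity for all seasonal patterns}
We first give a sufficient condition and then show how little room it leaves. Let $\ell_0(y)=\log(1+y)$ and $\ell_s(y)=\big((1+y)^s-1\big)/s$ for $s>0$. In particular, $\ell_1(y)=y$ and $\ell_2(y)=y+y^2/2$. Define
\begin{align}\label{rho}
\Psi_s(\theta)=\int_{\mathbb R}\ell_s\big(\kappa(\theta)z^2\big)F(dz),\qquad \rho_s=\bl\inf_{0<\theta<\omega}\frac{\Psi_s(\theta)}{\theta}.
\end{align}
Since $\kappa$ is non-decreasing, the value $\theta=\omega$ may be included in the infimum.

\begin{theorem}\label{suff}
Assume (A) and let $s\ge0$. If $\rho_s<1$, then the model is stable of order $s$ for every $S\in\cS(\bl,F)$.
\end{theorem}
The proof is in the Appendix, P3.

\begin{remark}\label{compare}
Let the eigenvalues $\eta_i$ of $B$ be distinct, and put $\mathbf u=P^{-1}\ve$ and $\mathbf v=P'\va$. Then $h(t)=\sum_ib_ie^{\eta_it}$ with $b_i=u_iv_i$. If $r^*$ is conjugate to $r$, H\"older's inequality gives
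\begin{align}\label{holder}
\|P^{-1}\ve\va'P\|_r=\|\mathbf u\|_r\|\mathbf v\|_{r^*}\ge\sum_i|b_i|\ge\kappa(-\eta).
\end{align}
Hence, under (A), condition \eqref{old} implies $\rho_0<1$. In the same way, for compound Poisson noise, the moment condition of order $s$ in \cite[Proposition 4.1]{BCL} implies $\rho_s<1$.
\end{remark}

The converse involves three constants:
\begin{align}\label{const}
c_0=\log q+C,\qquad c_1=e,\qquad c_2=3.591\ldots\ \text{ with }\ c_2\log c_2=c_2+1 .
\end{align}
Here $C=2+\max\{4e^2,\log(32C_1)\}$ is absolute. For a positive random variable $X$, put $\cM_0(X)=E\log X$ and $\cM_s(X)=s^{-1}\log EX^s$; for $s>0$ we also allow $X\ge0$.

A \emph{block} is a bounded interval carrying a step intensity, with all jumps distributed as $F$. Its \emph{mass} is the expected number of its jumps. Explosive patterns will be assembled from the following blocks.

\begin{lemma}\label{block}
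Let $s\in\{0,1,2\}$, $c>c_s$ and $0\le\theta<\omega$. There are a number $D\ge0$ and, for all large real $m$, blocks $I_m$ of mass at most $m$ and length at most $Dm+1$ such that
\begin{align}\label{gain}
\liminf_{m\to\infty}\frac1m\cM_s\big(Q_\omega(I_m)\big)\ge\frac{\Psi_s(\theta)}c+(\omega-\theta)D .
\end{align}
If $h(t)\le h(0)e^{-\omega t}$ for all $t\ge0$, the same holds for every $c>1$.
\end{lemma}
The proof is in the Appendix, P4.

We can now state the main result.

\begin{theorem}\label{main}
Assume (A), let $s\in\{0,1,2\}$ and suppose that $\rho_s>c_s$. Then for every sufficiently large $\tau$ there is an $S\in\cS(\bl,F)$, with period $\tau$ and $F_1=\dots=F_d=F$, for which the model is explosive of order $s$. If $h(t)\le h(0)e^{-\omega t}$ for all $t\ge0$, it is enough that $\rho_s>1$.
\end{theorem}
The proof is in the Appendix, P5.

\begin{remark}
(i) The index $\rho_s$ is proportional to $\bl$. So no sufficient condition that depends on the noise only through $(\bl,F)$ can allow more than $c_s$ times the rate allowed by Theorem \ref{suff}.

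(ii) A completely monotone kernel is a positive combination of real exponentials, so it satisfies $h(t)\le h(0)e^{-\omega t}$. For such kernels $\rho_s=1$ is the exact threshold. Suppose in addition that all $b_i$ in Remark \ref{compare} are positive. Rescale the columns of $P$ so that $|u_i|=|v_i|$ and take $r=2$. Then all terms of \eqref{holder} equal $h(0)$, and for $F_j=F$ condition \eqref{old} is the same as $\rho_0<1$. In this case the bound of \cite{MRM} on the mean rate cannot be raised at all.

(iii) The period and the number of seasons in Theorem \ref{main} may be large. The theorem does not restrict conditions that use a given short period.
\end{remark}

Orders $1$ and $2$ are the ones that matter for the returns $G_t^{(l)}=G_{t+l}-G_t$ and for their squares. Recall that a process is periodically correlated (PC) if it has finite second moments and its mean and covariance are invariant under a time shift by $\tau$.

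\begin{corollary}\label{returns}
Assume (A) and let $s\in\{1,2\}$ and $l>0$.
\begin{itemize}
\item[(a)] If $\rho_s<1$, then for every $S\in\cS(\bl,F)$ the periodically stationary solution has $E|G^{(l)}_t|^{2s}<\infty$, and $\big((G_t^{(l)})^s\big)_{t\ge0}$ is PC.
\item[(b)] Let $F$ be symmetric, let the hypothesis of Theorem \ref{main} hold, and let $S$ be the process given there, with $\delta=0$. Then any solution with non-negative, strictly periodically stationary volatility has $E|G_t^{(l)}|^{2s}=\infty$ whenever $\Lambda(t+l)>\Lambda(t)$.
\end{itemize}
\end{corollary}
The proof is in the Appendix, P6.

The PC statements in \cite[Corollaries 3.3 and 3.4]{MRM} need a moment condition such as the one in (a). For $q=1$, $h(t)=e^{-t}$, jumps $\pm1$ and $\bl=1.2$, condition \eqref{old} holds, but $\rho_1=1.2$ and part (b) applies.

\section{Examples}
We now show that the constants \eqref{const} are sharp. The examples come from the kernel
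\begin{align}\label{erlang}
h(t)=\big(te^{1-t}\big)^{q-1},
\end{align}
which has a narrow peak at $t=1$. It belongs to the model of order $(1,q)$ in which $B$ has characteristic polynomial $(z+q-1)^q$ and $\alpha_1=(q-1)!\,e^{q-1}$. A small perturbation makes the eigenvalues distinct, as required in \cite{MRM}.

\begin{theorem}\label{sharp}
In each of the following cases there are a model of order $(1,q)$ satisfying (A) with distinct real eigenvalues, a rate $\bl$ and a symmetric two-point distribution $F$ such that $\rho_s>c$ and yet the model is stable of order $s$ for every $S\in\cS(\bl,F)$:
\begin{itemize}
\item[(a)] $s=0$, $q\ge40$ and $c=\log q-2\log\log q-1$;
\item[(b)] $s\in\{1,2\}$, $c<c_s$, and $q$ sufficiently large depending on $c$.
\end{itemize}
\end{theorem}
The proof is in the Appendix, P7.

Thus the best constant in Theorem \ref{main} for $s=0$ is $\log q+O(\log\log q)$. For $s=1,2$ the best constants valid for all $q$ are $c_1$ and $c_2$. The next two examples show that the theorem would fail with \eqref{old} in place of $\rho_0$, and that it would fail for L\'evy noise.

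\begin{example}
Take $q=2$, $h(t)=(e^{-t}-e^{-(1+\eps)t})/\eps$ and jumps $\pm1$. Since $h(t)\le te^{-t}$, we have $\kappa(1/2)\le1$, so Theorem \ref{suff} covers every $\bl<1/(2\log2)$. By \eqref{holder}, condition \eqref{old} requires $\bl<1/\log(1+2/\eps)$, and this bound tends to $0$ with $\eps$.
\end{example}

\begin{example}
Take the kernel \eqref{erlang} and jumps $\pm1$. Since $\kappa(\theta)\ge e^\theta$, we have $\rho_0\ge\bl$. So some seasonal pattern is explosive as soon as $\bl>\log q+C$. For constant intensity and $\Y_0=0$, formula \eqref{volt} gives $EV_t\le\alpha_0\sum_{k\ge0}(\bl\int_0^\infty h)^k$. This is finite for all $\bl$ below $1/\int_0^\infty h\sim\sqrt{q/(2\pi)}$.
\end{example}

\section{A numerical specification}
The indices are easy to bound in practice. Example 4.1 of \cite{MRM} has order $(1,3)$, with $\alpha_1=0.005$ and $(\beta_1,\beta_2,\beta_3)=(2.1,6,0.6)$. Its four seasons have lengths $0.5,2.5,3,0.5$ and rates $4,10,5,30$. The jumps are normal, with means $2,1.5,2.5,1.75$ and variances $4,2.5,1.5,3$. Hence
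\begin{align*}
\bl=57/6.5,\qquad \bl\int z^2F(dz)\approx52.61,\qquad\bl\int z^4F(dz)\approx717.3 .
\end{align*}
The eigenvalues of $B$ are $\eta\approx-0.1036$ and $\eta-\gamma\pm i\varphi$, where $\gamma\approx0.8946$ and $\varphi\approx2.190$. The kernel is
\begin{align*}
h(t)=\frac{\alpha_1e^{\eta t}}{\gamma^2+\varphi^2}\Big[1-e^{-\gamma t}\Big(\cos\varphi t+\frac\gamma\varphi\sin\varphi t\Big)\Big].
\end{align*}
The bracket ranges over $[0,1+e^{-\pi\gamma/\varphi}]$. So (A) holds and $\kappa(-\eta)\approx1.141\times10^{-3}$, whereas $\sum_i|b_i|\approx1.858\times10^{-3}$.

The first season has second and fourth moments $8$ and $160$. By \eqref{holder} and $\log(1+y)\ge y-y^2/2$, the left side of \eqref{old} for $j=1$ exceeds $0.127$ for all $P$ and $r$. So \eqref{old} fails for this example, although \cite{MRM} states that it holds. On the other hand, $\theta=-\eta$ in \eqref{rho} gives $\rho_2<0.59$. By Theorem \ref{suff} and Corollary \ref{returns}, the model does have a periodically stationary solution, and its returns and squared returns are PC. This remains true for every other seasonal pattern with the same $\bl$ and $F$.

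\section{Appendix}
\textbf{P1: Proof of Lemma \ref{crit}}
\vspace{2mm}

\textbf{Proof (a):} We use the following standard result, see \cite[Theorem 1.1]{BP}. Let $(J_m,\K_m)$ be i.i.d.\ with $E\log^+(\|J_1\|+\|\K_1\|)<\infty$, and suppose that $\lim m^{-1}\log\|J_m\cdots J_1\|<0$ a.s. Then the recursion $\mathbf X_m=J_m\mathbf X_{m-1}+\K_m$ has a unique invariant law, and converges to it in distribution from every initial value.

Fix $t_0\in[0,\tau)$. Both $\|J_{t_0,t_0+\tau}\|$ and $\|\K_{t_0,t_0+\tau}\|$ are at most $C'\prod(1+C'Z_n^2)$, where $C'$ is a constant and the product runs over the jumps of one period. This product has finite mean.

Decrease $\eps$ so that $\|e^{Bt}\|=O(e^{-\eps t})$. For a unit vector $\mathbf y$, the function $t\mapsto J_{t_0,t}\mathbf y$ solves the state equation with $\alpha_0=0$, started from $\mathbf y$ at time $t_0$. Apply \eqref{state} and \eqref{volt} to this solution, and recall that $N(L)$ and $[S,S]_L$ are a.s.\ $O(L)$. First \eqref{volt} gives $|V_t|\le e^{-\eps t+o(L)}$ for $t_0\le t\le L$. Then \eqref{state} gives $\|J_{t_0,L}\|\le e^{-\eps L+o(L)}$. So the quoted result applies to the sequence $(J_{t_0+(m-1)\tau,t_0+m\tau},\K_{t_0+(m-1)\tau,t_0+m\tau})$.
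\vspace{2mm}

\textbf{Proof (b):} For integers $0\le i<j$, Markov's inequality shows that the event $Q_\theta([i,j])>j^{3/s}e^{\theta'(j-i)}$ has probability $O(j^{-3})$. By the Borel--Cantelli lemma, only finitely many of these events occur. Since
\begin{align*}
R(u,t)\le\kappa(\theta)e^{-\theta(t-u)}Q_\theta\big([\lfloor u\rfloor,\lceil t\rceil]\big),
\end{align*}
part (a) applies with $\eps=\theta-\theta'$. For $\Y_0=0$, formula \eqref{volt} gives
\begin{align*}
V_t\le\alpha_0+\alpha_0\kappa(\theta)\sum_{j\ge0}e^{-\theta j}Q_\theta\big([(t-j-1)^+,t]\big).
\end{align*}
Hence $\sup_tEV_t^s<\infty$, by Minkowski's inequality if $s\ge1$ and by subadditivity if $s<1$. Fatou's lemma along the times $t+m\tau$ transfers this bound to the periodically stationary solution.
\vspace{6mm}

\noindent\textbf{P2: Proof of Lemma \ref{logint}}\\
We use Nazarov's inequality \cite{Na}, which is also stated in \cite[Theorem 1.1]{FY}. There is an absolute constant $C_N\ge1$ such that, for $g(t)=\sum_{j\le q}b_je^{\zeta_jt}$ with complex $b_j,\zeta_j$, every interval $I$ and every $\Omega\subset I$ of positive measure,
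\begin{align}\label{naz}
\sup_I|g|\le e^{|I|\max_j|\operatorname{Re}\zeta_j|}\Big(\frac{C_N|I|}{|\Omega|}\Big)^{q}\sup_\Omega|g| .
\end{align}
Letting exponents coalesce extends \eqref{naz} to all exponential polynomials of order at most $q$.
\vspace{2mm}

\textbf{Proof (a):} We have to remove the dependence of \eqref{naz} on the real parts.

\emph{Step 1: discarding the fast terms.} We claim that for each $\nu>0$ the terms of $g$ can be split as $g=g_1+g_2$, where the exponents of $g_1$ have real parts in $[-2\nu,0]$ and
\begin{align}\label{fast}
|g_2(t)|\le e^{5q-\nu t},\qquad t\ge1/\nu .
\end{align}
The hypothesis on $g(1)$ is not used for this, so by rescaling time we may take $\nu=1$.

The Laplace transform $\hat g$ is rational and vanishes at infinity. Let $\zeta_1,\dots,\zeta_n$, $n\le q$, be its poles with multiplicity, and let $r_j=-\operatorname{Re}\zeta_j$. Put
\begin{align*}
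H(z)=\hat g(z)\prod_{j=1}^n\frac{z-\zeta_j}{z-2+\bar\zeta_j}.
\end{align*}
Then $|H|=|\hat g|$ on the line $\operatorname{Re}z=1$, and all poles of $H$ lie in $\operatorname{Re}z\ge2$. So on $\operatorname{Re}z<2$, $H$ is the two-sided Laplace transform of a function supported in $(-\infty,0]$. By Plancherel's theorem, for $\gamma\in[1,2]$,
\begin{align*}
\frac1{2\pi}\int|H(-\gamma+iy)|^2dy\le\frac1{2\pi}\int|H(1+iy)|^2dy=\int_0^\infty e^{-2t}|g(t)|^2dt\le\frac12 .
\end{align*}
The numbers $z-2+\bar\zeta_j$ and $z-\zeta_j$ have the same imaginary part. Hence, on the line $\operatorname{Re}z=-\gamma$,
\begin{align*}
\Big|\frac{z-2+\bar\zeta_j}{z-\zeta_j}\Big|\le\frac{\gamma+2+r_j}{|\gamma-r_j|}\le1+\frac6{|\gamma-r_j|}.
\end{align*}
For every real $r$ we have $\int_1^2\log(1+6/|\gamma-r|)\,d\gamma\le2\int_0^{1/2}\log(6.5/u)\,du<4$. So there is a $\gamma\in[1,2]$, different from all $r_j$, such that $|\hat g|\le e^{4q}|H|$ on $\operatorname{Re}z=-\gamma$.

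Let $g_1$ and $g_2$ collect the terms with $r_j<\gamma$ and $r_j>\gamma$ respectively. On this line, the rational function $\hat g$ is the two-sided Laplace transform of $g_2\mathbf 1_{\{t>0\}}-g_1\mathbf 1_{\{t<0\}}$. Hence $\psi(t)=e^{\gamma t}g_2(t)$ satisfies $\int_0^\infty|\psi|^2\le e^{8q}/2$.

We pass to a pointwise bound by a crude form of an inequality of Borwein and Erd\'elyi \cite{BE}. For each $v>0$ there are coefficients $d_i$, not all zero, with $\sum_{i=0}^qd_i\psi(t+iv)=0$ for all $t$. Dividing by a coefficient of largest modulus gives $|\psi(t)|\le\sum_{1\le|i|\le q}|\psi(t+iv)|$. Averaging over $v\in(0,1/q)$, we obtain for $t\ge1$
\begin{align*}
|\psi(t)|\le q^2\int_{t-1}^{t+1}|\psi|\le q^2e^{4q}\le e^{5q}.
\end{align*}
This proves \eqref{fast}.

\emph{Step 2: an inequality free of the exponents.} Let $I=[a,5a/4]$ with $a>0$, let $\Omega\subset I$ have positive measure, and put $\mu=\sup_\Omega|g|\in(0,1]$. Apply Step 1 with $\nu=a^{-1}\log(e/\mu)$. Then $|g_2|\le e^{5q}\mu$ on $I$, so $|g_1|\le2e^{5q}\mu$ on $\Omega$. Moreover $e^{2\nu|I|}=(e/\mu)^{1/2}$. Inequality \eqref{naz} for $g_1$ now gives, with an absolute constant $C_2\ge1$,
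\begin{align}\label{two}
\sup_I|g|\le\Big(\frac{C_2|I|}{|\Omega|}\Big)^q\Big(\sup_\Omega|g|\Big)^{1/2}.
\end{align}

\emph{Step 3: integration.} Let $a_k=(9/8)^k$, $I_k=[a_k,5a_k/4]$ and $L_k=-\log\sup_{I_k}|g|$. Then $L_0\le\log2$. The set $I_k\cap I_{k+1}$ is half of $I_k$, so \eqref{two} gives $L_{k+1}\le2L_k+2q\log(2C_2)$. Hence $L_k\le C_32^kq$ with $C_3$ absolute.

By \eqref{two} again, the proportion of $I_k$ on which $\log^-|g|\ge u$ is at most $C_2e^{(L_k-u/2)/q}$ for $u>0$. So the mean of $\log^-|g|$ over $I_k$ is at most $2L_k+2C_2q$. The intervals $I_k$ cover $[1,\infty)$ and $\sum_k2^ka_ke^{-a_k}<\infty$. This proves (a).
\vspace{2mm}

\textbf{Proof (b):} The function $h_\omega$ has a term $\pi_1(t)e^{\zeta_1t}$ with $\operatorname{Re}\zeta_1=0$. Its translates $h_\omega(L+\cdot)$ lie in a fixed finite-dimensional space, and the modulus of their coefficient of $t^{\deg\pi_1}e^{\zeta_1t}$ does not depend on $L$. By the equivalence of norms, $\inf_L\sup_{[L,L+1]}h_\omega>0$. By \eqref{naz}, the set $\{t\in[L,L+1]:h_\omega(t)\le e^{-u}\}$ then has measure $O(e^{-u/q})$, uniformly in $L$. Integration over $u>0$ gives (b).
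\vspace{6mm}

\noindent\textbf{P3: Proof of Theorem \ref{suff}}\\
We have $\ell_s(y)\le y$ for $s\le1$, and $\ell_s\to\ell_0$ as $s\downarrow0$. By dominated convergence, $\rho_0<1$ implies $\rho_s<1$ for some $s>0$. So we may assume $s>0$.

Choose $\theta\in(0,\omega)$ with $\theta':=\bl\Psi_s(\theta)<\theta$, and write $\kappa=\kappa(\theta)$. Bounding each factor $h_\theta$ by $\kappa$ gives
\begin{align*}
Q_\theta(I)\le1+\kappa^{-1}\prod_{\Upsilon_n\in I}(1+\kappa Z_n^2).
\end{align*}
By the exponential formula for Poisson processes, the product over one full period has $s$-th moment $e^{s\theta'\tau}$. So the product over $I$ has $s$-th moment at most $e^{s\theta'(|I|+\tau)}$, and Lemma \ref{crit}(b) applies.
\vspace{6mm}

\noindent\textbf{P4: Proof of Lemma \ref{block}}\\
Write $\kappa=\kappa(\theta)$, and put $y=\kappa z^2$ for a jump of size $z$.
\vspace{2mm}

\textbf{The case $h(t)\le h(0)e^{-\omega t}$:} Here $\kappa=h(0)$. Given $0<\kappa'<\kappa$, choose $v\in(0,1]$ with $h_\omega\ge\kappa'$ on $[0,v]$. Let $I_m$ have length $v$, constant intensity and mass $m$. Then $Q_\omega(I_m)\ge\min\{1,1/\kappa'\}\prod(1+\kappa'Z_n^2)$, and $\cM_s$ of the product equals $m\int\ell_s(\kappa'z^2)F(dz)$. For $\kappa'$ close to $\kappa$ this gives \eqref{gain} with $D=0$.
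\vspace{2mm}

\textbf{The cases $s=1,2$:} Given $\eps\in(0,1)$, choose $0<v<T$ with $h_\theta\ge(1-\eps)\kappa$ on $[T-v,T+v]$. Let $M>0$, $n=\lfloor m/M\rfloor$ and $D=T/M$. The block $I_m=[0,nT)$ carries mass $M$ uniformly on each window $[iT,iT+v)$, $0\le i<n$, and no other mass.

Let $X_i$ be the sum of the values $y$ of the jumps in window $i$. The chains with exactly one point in each window give
\begin{align*}
Q_\omega(I_m)\ge\kappa^{-1}e^{(\omega-\theta)(n-2)T}(1-\eps)^n\prod_{i<n}X_i .
\end{align*}
The $X_i$ are i.i.d.\ and $\eps$ is arbitrary. So it suffices to find $M$, independent of $\eps$, with $\cM_s(X_0)/M\ge\Psi_s(\theta)/c_s$. Put $\mu_1=\int y\,dF$ and $\mu_2=\int y^2dF$.

For $s=1$ take $M=e/\mu_1$. Then $EX_0=e$ and $\cM_1(X_0)/M=\mu_1/e=\Psi_1(\theta)/e$.

For $s=2$ we have $2\Psi_2(\theta)=2\mu_1+\mu_2$. Define $M$ by $M(2\mu_1+\mu_2)=c_2+1$. Then
\begin{align*}
EX_0^2=M^2\mu_1^2+M\mu_2=(M\mu_1-1)^2+c_2\ge c_2 .
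\end{align*}
Hence $\cM_2(X_0)/M\ge\Psi_2(\theta)\log c_2/(c_2+1)=\Psi_2(\theta)/c_2$.
\vspace{2mm}

\textbf{The case $s=0$:} Now the product of the $X_i$ is of no use, because it vanishes as soon as one window is empty. We add background jumps, through which a chain can bypass empty windows.

\emph{Step 1: the block.} Choose $T>0$ such that $g(t)=h_\theta(Tt)/\kappa$ satisfies $g(1)>1/2$. Choose $v\in(0,1/2]$ with $g\ge1/2$ on $[1-v,1+v]$. Lemma \ref{logint}(a) applies to $g$. From now on we measure time in units of $T$. Put
\begin{align*}
M=c_0-2,\qquad \mu_0=\int\frac y{1+y}\,dF,\qquad \Gamma=\frac1{\mu_0}\int\frac y{1+y}\log(1+y)\,dF .
\end{align*}
The choice of $C$ gives $M\ge4e^2$ and $32C_1qe^{-M}\le1$. Since $\log(1+y)\le y$, we also have
\begin{align}\label{psi0}
\Psi_0(\theta)=\int\frac{y\log(1+y)+\log(1+y)}{1+y}\,dF\le\mu_0(\Gamma+1).
\end{align}
On $[0,\infty)$ superpose two independent families of jumps. The background jumps have constant intensity $1/\mu_0$. The window jumps have mass $M/\mu_0$, spread uniformly, on each window $[i,i+v)$, $i=0,1,\dots$. The block $I_m$ is the restriction to $[0,n)$, where $n=\lfloor m\mu_0/(M+1)\rfloor$. Its mass is at most $m$. In the original time units its length is at most $Dm$, where $D=T\mu_0/(M+1)$.

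\emph{Step 2: a random chain.} Keep each jump independently with probability $y/(1+y)$, and give a kept jump the \emph{value} $1+y$. The kept background jumps form a Poisson process of rate $1$. The numbers $N_i$ of kept window jumps are independent Poisson variables with mean $M$. The values are i.i.d., independent of the positions and at least $1$, and their logarithms have mean $\Gamma$.

Call window $i$ occupied if $N_i\ge1$. In each occupied window choose one of these $N_i$ jumps uniformly as its representative. Start at the representative of the first occupied window. From the representative of window $i$, make the following step.
\begin{itemize}
\item If window $i+1$ is occupied, go to its representative.
\item Otherwise make a detour. Go to the first kept background jump $u$ after time $i+2$. From there go to the representative of the first occupied window with index $i'\ge\lceil u\rceil+1$.
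\end{itemize}
Let $\sigma_n$ be this chain, stopped at its last representative in $[0,n)$. Let $\Xi_n$ be the product of the values of its points, of $g$ at its links, and of the numbers $N_i$ of the windows whose representatives it visits. If $[0,n)$ contains no occupied window, put $\Xi_n=0$.

The windows and background jumps that are used do not depend on the choice of representatives. Hence averaging $\Xi_n$ over that choice cancels the factors $N_i$ and produces a sum over distinct chains of kept jumps. This is at most the sum over all chains of kept jumps in $[0,n)$. Averaging the latter over the thinning replaces each value by $y$ and gives $\kappa\sum_{\sigma\subset I_m}w_\theta(\sigma)$. The same argument applies when each chain carries the extra factor $e^{(\omega-\theta)T(\sigma^+-\sigma^-)}$, which turns $w_\theta$ into $w_\omega$. By Jensen's inequality, conditionally on the jumps,
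\begin{align}\label{jensen}
E\log Q_\omega(I_m)\ge E\log\Big(1+\kappa^{-1}e^{(\omega-\theta)T(\sigma_n^+-\sigma_n^-)}\,\Xi_n\Big).
\end{align}

\emph{Step 3: growth along the chain.} The \emph{length} of a step is the increase of the window index, and its \emph{reward} is the logarithm of the factors that it adds to $\Xi_n$. A step ending in window $i'$ reveals nothing about later windows or about the background after time $i'$. Relative to its starting index, a step therefore depends on the earlier ones only through the position of its starting point in the window, which is uniform. So the lengths are i.i.d., and the rewards are stationary and $1$-dependent.

A detour has probability $e^{-M}$. In a detour, $u-i-2$ is standard exponential, and $\mathcal G=i'-\lceil u\rceil-1$ is independent of it with $\Pr(\mathcal G\ge j)=e^{-Mj}$. The mean length of a detour is less than $6$. So the mean length of a step is at most $1+5e^{-M}$.

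Both links of a detour are at least $1$. The first has density at most $e^{2-t}$. The second is the sum of $1$, $\mathcal G$, $\lceil u\rceil-u$ and a position in $[0,v)$, and these are independent. The variable $\lceil u\rceil-u$ has density at most $2$ on $(0,1)$, so the second link has density at most $2e^{5/2-t}$. We have $e^2+2e^{5/2}<32$. By Lemma \ref{logint}(a), the expected sum of $\log^-g$ over the two links is at most $32C_1q$.

Finally, $1/N_i\le2/(N_i+1)$ gives $E(1/N_i\mid N_i\ge1)\le2/M$. By Jensen's inequality, $E(\log N_i\mid N_i\ge1)\ge\log(M/2)$. A direct step has a link factor of at least $1/2$. So the reward is integrable, and its mean is at least
\begin{align*}
\Gamma+\log(M/2)-\log2-32C_1qe^{-M}\ge\Gamma+1 .
\end{align*}
By the strong law of large numbers, almost surely $(\sigma_n^+-\sigma_n^-)/n\to1$ and
\begin{align*}
\lim_{n\to\infty}\frac1n\log\Xi_n\ge\frac{\Gamma+1}{1+5e^{-M}} .
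\end{align*}
Fatou's lemma in \eqref{jensen} now gives
\begin{align*}
\liminf_{m\to\infty}\frac1mE\log Q_\omega(I_m)\ge\frac{\mu_0(\Gamma+1)}{(M+1)(1+5e^{-M})}+(\omega-\theta)D .
\end{align*}
The denominator is at most $M+2=c_0$. Together with \eqref{psi0}, this proves \eqref{gain}.
\vspace{6mm}

\noindent\textbf{P5: Proof of Theorem \ref{main}}\\
Fix $c<\rho_s$ to which Lemma \ref{block} applies, and write $D_\theta$ for the number $D$ belonging to $\theta$. A single block may use its mass too quickly or too slowly compared with $\bl$, so we combine several values of $\theta$.

\emph{Step 1: choice of the blocks.} For $\theta\in[0,\omega)$ define the affine function
\begin{align*}
\mathcal L_\theta(x)=\frac{\Psi_s(\theta)}c+(x-\theta)D_\theta-\frac x{\bl},\qquad0\le x\le\omega .
\end{align*}
We have $\Psi_s(\theta)>0$ and $\Psi_s(\theta)/c\ge(\rho_s/c)\,\theta/\bl$. Hence $\mathcal L_\theta(\theta)>0$ for every $\theta$, and $\mathcal L_\theta(\omega)>0$ for $\theta$ close to $\omega$. By compactness, finitely many of these functions have a positive maximum at each point of $[0,\omega]$. By the minimax theorem, some convex combination $\sum_{i=1}^k\nu_i\mathcal L_{\theta_i}$, with all $\nu_i>0$, is positive on $[0,\omega]$. Put
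\begin{align*}
D=\sum_i\nu_iD_{\theta_i},\qquad W=\sum_i\nu_i\Big(\frac{\Psi_s(\theta_i)}c+(\omega-\theta_i)D_{\theta_i}\Big).
\end{align*}
Positivity at $x=0$ means $W>\omega D$, and positivity at $x=\omega$ means $W>\omega/\bl$. So we can fix $D'$ with
\begin{align*}
\max\{D,1/\bl\}<D'<W/\omega .
\end{align*}

\emph{Step 2: the driving process.} Fix $x_0>0$ with $F\{z:z^2\ge x_0\}>0$. A \emph{buffer} is a block of length $1$ with constant intensity $b$. It is \emph{open} if it contains a jump with $Z^2\ge x_0$. Fix $b$ so large that the probability $\chi$ of being open satisfies $\chi^2W>\omega D'$.

Given $\tau$, put $m=\tau/D'$. For $i=1,\dots,k$ in turn, lay down a buffer followed by the block of Lemma \ref{block} for $\theta_i$ and mass parameter $\nu_im$. For large $\tau$ the total length is at most $Dm+2k<\tau$, and the total mass is at most $m+kb<\bl\tau$. Give the rest of $(0,\tau]$ the constant intensity that brings the mass to $\bl\tau$, and continue periodically. This defines $S\in\cS(\bl,F)$ with all $F_j=F$.

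Number the buffers $H_1,H_2,\dots$ along the half-line. Let $I_j$ be the block that follows $H_j$, and put $Q_j=Q_\omega(I_j)$. By \eqref{gain},
\begin{align}\label{total}
\sum_{j=1}^k\cM_s(Q_j)\ge Wm-o(m),\qquad\tau\to\infty .
\end{align}

\emph{Step 3: joining the blocks.} In each open buffer $H_j$, choose uniformly one jump with $Z^2\ge x_0$, and let $u_j$ be its time. Let $\mathcal F$ be generated by $\Y_0$, the jumps in the blocks $I_j$ and the set of open buffers. Given $\mathcal F$, the $u_j$ are independent and uniform on their buffers.

Let $H_j$ be open and let $H_{j'}$ be the next open buffer. Put
\begin{align*}
\Sigma_j=x_0\Big[h_\omega(u_{j'}-u_j)+\mathbf 1_{\{j'=j+1\}}\sum_{\sigma\subset I_j}h_\omega(\sigma^--u_j)\,w_\omega(\sigma)\,h_\omega(u_{j'}-\sigma^+)\Big].
\end{align*}
If $j'=j+1$, apply the concavity of the logarithm with the probability weights $1/Q_j$ and $w_\omega(\sigma)/Q_j$, which are $\mathcal F$-measurable. In both cases we obtain
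\begin{align*}
\log\Sigma_j\ge\xi_j-\Delta_j,\qquad \xi_j=\mathbf 1_{\{H_j\text{ and }H_{j+1}\text{ open}\}}\log Q_j .
\end{align*}
Here $\Delta_j\ge0$ is $\log^-x_0$ plus a weighted average of sums of at most two terms $\log^-h_\omega(\cdot)$. In each such term, the argument becomes uniform on a unit interval of $[0,\infty)$ when we integrate over $u_j$ or over $u_{j'}$. By Lemma \ref{logint}(b),
\begin{align}\label{cost}
E(\Delta_j\mid\mathcal F)\le C_4,
\end{align}
where $C_4$ depends on $h$ and $x_0$ but not on $\tau$. If $H_j$ is not open, put $\xi_j=\Delta_j=0$.

Now let $\Y_0$ make $V$ non-negative. Since $\eta<0$, there is a finite time $T_0$, depending only on $\Y_0$, such that $f\ge\alpha_0/2$ on $[T_0,\infty)$. In the first form of \eqref{volt}, drop the non-negative terms with $\Upsilon_n<T_0$ and iterate. For $t\ge T_0$ this gives
\begin{align*}
V_t\ge\frac{\alpha_0}2\,e^{-\omega t}\sum_{\sigma\subset[T_0,t)}w_\omega(\sigma)h_\omega(t-\sigma^+).
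\end{align*}
Let $j_0$ and $j_1$ be the indices of the first and last open buffers contained in $[T_0,t)$, when there is one. Retain only the chains that run from $u_{j_0}$ to $u_{j_1}$ through all intermediate points $u_j$. Their total weight is at least $x_0\prod\Sigma_j$, the product being over the open buffers with $j_0\le j<j_1$. Therefore
\begin{align}\label{logV}
\log V_t\ge\log\frac{\alpha_0x_0}2-\omega t+\sum_{j_0\le j<j_1}(\xi_j-\Delta_j)-\log^-h_\omega(t-u_{j_1}).
\end{align}
By Lemma \ref{logint}(b), the conditional mean of the last term given $\mathcal F$ is bounded uniformly in $t$.

\emph{Step 4: conclusion for $s=0$.} The sums of $\xi_j-\Delta_j$ over successive periods are obtained by applying one function to the shifts of an i.i.d.\ sequence. So they are stationary and ergodic. By \eqref{total} and \eqref{cost}, their mean is at least
\begin{align*}
\chi^2Wm-o(m)-kC_4 .
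\end{align*}
For large $\tau$ this exceeds $\omega D'm=\omega\tau$. Fix such a $\tau$. As $t\to\infty$, almost surely $j_0$ is eventually constant and $j_1\sim kt/\tau$. By the ergodic theorem and \eqref{logV}, $V_t\to\infty$ in probability.

\emph{Step 5: conclusion for $s=1,2$.} Choose $t_0$ with $\Pr(T_0\le t_0)>0$. Consider the event that $T_0\le t_0$ and that all buffers contained in $[t_0,t)$ are open. It belongs to $\mathcal F$, is independent of the $Q_j$, and has probability at least $\Pr(T_0\le t_0)\chi^{kt/\tau+k}$. On this event \eqref{logV} holds with $t_0$ in place of $T_0$. By \eqref{cost} and Jensen's inequality, on the same event,
\begin{align*}
E(V_t^s\mid\mathcal F)\ge c'e^{-s\omega t}\prod_{j_0\le j<j_1}e^{-sC_4}Q_j^s
\end{align*}
with a constant $c'>0$. The $Q_j$ are independent, so
\begin{align*}
\liminf_{t\to\infty}\frac{\tau}{st}\log EV_t^s\ge\sum_{j=1}^k\cM_s(Q_j)-kC_4+\frac ks\log\chi-\omega D'm .
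\end{align*}
By \eqref{total} and $W>\omega D'$, the right side is positive for large $\tau$. In Steps 4 and 5 the required size of $\tau$ does not depend on $\Y_0$. This completes the proof.
\vspace{6mm}

\noindent\textbf{P6: Proof of Corollary \ref{returns}}
\vspace{2mm}

\textbf{Proof (a):} By Theorem \ref{suff}, $\sup_uEV_u^s<\infty$. Split $(t,t+l]$ into finitely many intervals, each within one season. On each of them, the increment of $G$ is a constant times $\int\sqrt{V_u}\,du$ plus the integral of $\sqrt{V_u}\,z$ against a compensated Poisson measure. Kunita's inequality \cite[Theorem 4.4.23]{Ap} bounds the moment of order $2s$ of the latter by a constant times
\begin{align*}
E\Big(\iint V_uz^2\,\lambda_jF_j(dz)\,du\Big)^s+E\iint V_u^s|z|^{2s}\,\lambda_jF_j(dz)\,du<\infty .
\end{align*}
Hence $E|G_t^{(l)}|^{2s}<\infty$. The law of $(G_t^{(l)})_{t\ge0}$ is invariant under a shift by $\tau$, so its $s$-th power is PC.
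\vspace{2mm}

\textbf{Proof (b):} The function $u\mapsto EV_u^s$ is periodic and tends to infinity, so it is identically infinite. Condition on $\Y_0$, the jump times and the moduli $|Z_n|$. This determines $V$, while the signs of the jumps remain independent and symmetric. Expanding the square or the fourth power, and then using the compensation formula, we get
\begin{align*}
E|G_t^{(l)}|^{2s}\ge E\sum_{t<\Upsilon_n\le t+l}V_{\Upsilon_n}^s|Z_n|^{2s}=\int|z|^{2s}F(dz)\int_t^{t+l}EV_u^s\,\lambda(u)\,du=\infty .
\end{align*}
\vspace{2mm}

\noindent\textbf{P7: Proof of Theorem \ref{sharp}}\\
Let $h$ be the kernel \eqref{erlang}. For $\zeta>0$ put
\begin{align*}
\tilde h(t)=\Big(e^{1-t}\,\frac{1-e^{-\zeta t}}{\zeta}\Big)^{q-1}\le h(t).
\end{align*}
Its Laplace transform is $\alpha_1/\prod_{j=0}^{q-1}(z+q-1+j\zeta)$. So $\tilde h$ is the kernel of a model of order $(1,q)$ with distinct negative eigenvalues and the same $\omega=q-1$. The hypotheses of Lemma \ref{crit} pass from $h$ to $\tilde h$, so we verify them for $h$.

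The supremum of $e^{\theta t}\tilde h(t)$ is at least $\tilde h(1)e^\theta$. Also $\ell_s(\nu y)\ge\nu^2\ell_s(y)$ for $0<\nu\le1$ and $s\in\{0,1,2\}$. Hence, for jumps $\pm\sqrt x$, the index of $\tilde h$ satisfies
\begin{align}\label{rholow}
\rho_s\ge\tilde h(1)^2\,\bl\inf_{\theta>0}\frac{\ell_s(xe^\theta)}\theta,\qquad\text{and }\tilde h(1)\to1\text{ as }\zeta\to0 .
\end{align}
For such an $F$, every $S\in\cS(\bl,F)$ has all its squared jumps equal to $x$.
\vspace{2mm}

\textbf{Proof (a):} Take $x=1$ and $\bl=\log q-2\log\log q-0.9$, which is positive for $q\ge40$. Since $\log(1+e^\theta)\ge\theta$, \eqref{rholow} gives $\rho_0>c$ for small $\zeta$.

Let $S\in\cS(\bl,F)$ and put $T=1+1/\bl$. Let $\chi(v)$ be the indicator that $v\ge T$ and that $(v-T,v]$ contains no jump. If $u$ is a jump time and $v>u$, then $\chi(v)=1$ forces $v-u\ge T$. So for $t>u$,
\begin{align*}
-\log h(t-u)\ge(q-1)\int_u^t\Big(1-\frac1{v-u}\Big)^+dv\ge\frac{q-1}{\bl+1}\int_u^t\chi(v)\,dv .
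\end{align*}
At most $2^{N(t)-N(u)}$ chains contribute to $R(u,t)$. Therefore
\begin{align*}
R(u,t)\le e^{X(t)-X(u)},\qquad X(t)=N(t)\log2-\frac{q-1}{\bl+1}\int_0^t\chi(v)\,dv .
\end{align*}
After time $T$, the integrals of $\chi$ over successive periods are stationary and finitely dependent. By Jensen's inequality their mean is
\begin{align*}
\int_0^\tau e^{-(\Lambda(v+T)-\Lambda(v))}dv\ge\tau e^{-\bl T}=\tau e^{-\bl-1}.
\end{align*}
So $X(t)/t$ converges a.s.\ to a constant that is at most $\bl\log2-(q-1)e^{-\bl-1}/(\bl+1)$. This constant is negative, because $\bl+1\le\log q$ gives
\begin{align*}
\bl(\bl+1)e^{\bl+1}\log2\le e^{0.1}q\log2<q-1 .
\end{align*}
Lemma \ref{crit}(a) now applies.
\vspace{2mm}

\textbf{Proof (b):} Let $\Pi_M$ denote a Poisson variable with mean $M$. For $s=1$ put $\bl=x_*=1$. For $s=2$ put $\bl=1/(c_2-1)$ and $x_*=(\bl+\bl^2)^{-1/2}$. In both cases $E(x_*\Pi_{\bl})^s=1$ and
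\begin{align}\label{tangent}
\bl\,\ell_s(y)\ge c_s\log(y/x_*),\qquad y>0 .
\end{align}
Indeed, the difference of the two sides is convex. It vanishes together with its derivative at $y=e$ if $s=1$, and at $y=c_2-1$ if $s=2$.

Take $x=\nu x_*$, where $0<\nu<1$ and $\nu^2c_s>c$. By \eqref{rholow} and \eqref{tangent}, $\rho_s\ge\tilde h(1)^2\nu^2c_s$. For each $q$, this exceeds $c$ when $\zeta$ is small.

It remains to prove stability for large $q$. Since $E(x\Pi_{\bl})^s<1$, there is a $\theta>0$ with $E(1+e^\theta x\Pi_{\bl})^s<e^{s\theta}$. For $\eps>0$ put
\begin{align*}
\kappa_1=(1+\eps)e^\theta,\qquad\psi(n)=(1+\kappa_1xn)(1+\eps x)^n,\qquad\phi(M)=\log E\psi(\Pi_M)^s .
\end{align*}
By continuity we can fix $\eps>0$ and $l\in(0,1)$ such that $\theta':=\phi(\bl l)/(sl)<\theta$. For the kernel \eqref{erlang}, as $q\to\infty$,
\begin{align*}
\kappa(\theta)=\Big(1-\frac\theta{q-1}\Big)^{-(q-1)}\to e^\theta,\qquad\sup_{[0,l]}h_\theta\le e^\theta(le^{1-l})^{q-1}\to0 .
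\end{align*}
Take $q$ so large that $\theta<q-1$, that $h_\theta\le\kappa_1$ everywhere, and that $h_\theta\le\eps$ on $[0,l]$. None of these choices involves the seasonal pattern.

The function $\phi$ is increasing and concave. To see this, note that $\phi'(M)+1$ is the mean of $\psi(n+1)^s/\psi(n)^s$ under the weights proportional to $\psi(n)^sM^n/n!$. This ratio is at least $1$ and decreases in $n$, while the weights increase with $M$ in the likelihood ratio order.

Let $S\in\cS(\bl,F)$. Cover an interval $I$ by $k\le|I|/l+1$ consecutive cells of length $l$. Let $N_j$ be the number of jumps in cell $j$, and let $M_j=EN_j$. In the product $\kappa_1w_\theta(\sigma)$, the first point of $\sigma$ in each cell contributes a factor of at most $\kappa_1x$, and every further point a factor of at most $\eps x$. Summing over all subsets of each cell gives
\begin{align*}
Q_\theta(I)\le1+\kappa_1^{-1}\prod_{j=1}^k\psi(N_j).
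\end{align*}
The $N_j$ are independent, and periodicity gives $\sum_jM_j\le\bl(kl+\tau)$. By the concavity of $\phi$,
\begin{align*}
\log E\prod_{j=1}^k\psi(N_j)^s=\sum_{j=1}^k\phi(M_j)\le k\phi(\bl l)+\phi'(\bl l)\bl\tau\le s\theta'|I|+C',
\end{align*}
where $C'$ does not depend on $I$. By Lemma \ref{crit}(b), the model is stable of order $s$.

\begin{thebibliography}{99}
\bibitem{Ap} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.
\bibitem{BA} A. Bibi and A. Aknouche, On some probabilistic properties of periodic GARCH processes, arXiv:0709.2983, 2007.
\bibitem{BE} P. Borwein and T. Erd\'elyi, Nikolskii-type inequalities for shift invariant function spaces, \emph{Proc. Amer. Math. Soc.} 134 (2006), 3243--3246.
\bibitem{BP} P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, \emph{Ann. Probab.} 20 (1992), 1714--1730.
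\bibitem{BCL} P. Brockwell, E. Chadraa and A. Lindner, Continuous-time GARCH processes, \emph{Ann. Appl. Probab.} 16 (2006), 790--826.
\bibitem{CGL} J. Clairambault, S. Gaubert and T. Lepoutre, Comparison of Perron and Floquet eigenvalues in age structured cell division cycle models, arXiv:0812.0803, 2008.
\bibitem{FY} O. Friedland and Y. Yomdin, An observation on the Tur\'an--Nazarov inequality, arXiv:1107.0039, 2011.
\bibitem{Gi} G. Giacomin, \emph{Random Polymer Models}, Imperial College Press, 2007.
\bibitem{GKL} L. Giraitis, P. Kokoszka and R. Leipus, Stationary ARCH models: dependence structure and central limit theorem, \emph{Econometric Theory} 16 (2000), 3--22.
\bibitem{KLM} C. Kl\"uppelberg, A. Lindner and R. Maller, A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour, \emph{J. Appl. Probab.} 41 (2004), 601--622.
\bibitem{MRM0} M. Mohammadi, S. Rezakhah and N. Modarresi, Continuous-time GARCH process driven by semi-L\'evy process, arXiv:1803.00733, 2018.
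\bibitem{MRM} M. Mohammadi, S. Rezakhah and N. Modarresi, Semi-L\'evy driven continuous-time GARCH process, arXiv:1812.10777, 2018.
\bibitem{Na} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{Algebra i Analiz} 5 (1993), no.~4, 3--66; English translation in \emph{St. Petersburg Math. J.} 5 (1994), 663--717.
\end{thebibliography}
\end{document}
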